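# GENERALIZATION OF signSGD AND NOISY signSGD: SHORT PROOFS FROM A LINEAR LOSS AND A SHARED COIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sign-based optimizers keep one bit of each gradient coordinate. Anonymous (2026) proved that a single signSGD update can have generalization error $\Omega(L\eta\sqrt d/n)$ on smooth convex, nonconvex, and strongly convex losses, and gave upper bounds for signSGD with Gaussian noise. We prove the lower bound in all three settings by one computation: the correlation between a random sign and a sample mean that contains it. The proof needs no lemma, improves the constants, and removes every restriction on the step size. We also derive the four accompanying theorems from one stability recursion. Writing a lazy sign step as the average of a sign and a fair coin makes the time-uniform bound a case of the convex argument. As by-products, the noise level that separates Gaussian from clean signSGD drops by a factor of four to eight, and the separation extends beyond one step.

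## 1 INTRODUCTION

SignSGD moves each parameter by a fixed amount against the sign of its stochastic gradient, which makes updates cheap to store and transmit (Bernstein et al., 2018). Gaussian signSGD perturbs the gradient before taking the sign (Chen et al., 2019), so that the expected update is a smooth function of the gradient.

The generalization of both methods was studied by Anonymous (2026), which we call the source paper. Its leading result, Theorem 1, is a one-step lower bound for signSGD. Theorems 2–4 are upper bounds for Gaussian signSGD, and Theorem 5 separates the worst-case errors of the two methods.

The proof of the lower bound given there, the only one we know, uses a shifted radial Huber function. Three lemmas establish its regularity, the law of the output, and the properties of a regularized version. The gap is then computed separately in each setting, twice through the replace-one identity. Two of the settings need a small step, because the update can overshoot the minimizer of the Huber function.

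Our observation is that the part of the loss that depends on the data needs no curvature. We take it to be linear with a random sign. All curvature goes into a term that affects neither the first update nor the gap.

Table 1: One-step results. Gaps are in units of $L\eta\sqrt d/n$, and $c=\sqrt{2/\pi}$.

| Quantity | Source paper | This paper |
|---|---|---|
| Convex gap | $\ge 1/8$ if $\eta\sqrt d\le 1/2$ | $1$ for all $\eta$ |
| Nonconvex gap | $1/4$ for all $\eta$ | $1/2$ for all $\eta$ |
| Strongly convex gap | $\ge 1/8$ if $\eta\sqrt d\le\min\{1/2,R\}$ | $1$ for all $\eta$ |
| Separation, general losses | $\sigma>8cL$ | $\sigma>2cL$ |
| Separation, convex | $\sigma>16cL$ | $\sigma>2cL$ |
| Separation, strongly convex | $\sigma>16c(L+R)^2/L$ | $\sigma>2c(L+R)^2/L$ |

We keep the theorem numbering of the source paper and make three contributions.

1. We prove Theorem 1 directly from the definition of the generalization error (Appendix A). The proof uses no piecewise loss and no neighboring datasets.
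2. We prove Theorems 2–4 from one recursion. For Theorem 4, the identity (6) replaces the source paper's three lemmas on lazy transition kernels. For Theorems 2 and 3 we only condense its arguments.
3. We obtain Theorem 5 with smaller noise thresholds, together with a version for several steps.

No proof below relies on a cited result.

## 2 RELATED WORK

**Sign-based optimization and its generalization.** Tao et al. (2026) compare the optimization complexity of signSGD and SGD, and Jin & Dai (2025) study the privacy of noisy signs. Generalization upper bounds are given by Banerjee et al. (2022) for signs with logistic probabilities, and by Huang et al. (2026) for clean signs whose nonzero inputs stay away from zero.

**Lower bounds from linear losses.** Linear losses are a standard test of stability bounds. Chen et al. (2018) use one to attain the uniform stability bound for gradient descent. Zhang et al. (2021) prove stability lower bounds for SGD with a fixed quadratic plus a data-dependent linear term, which is the form of our strongly convex example. Those results bound stability from below, whereas Theorem 1 concerns the gap itself. Expressing a gap as a correlation between output and data is classical (Efron, 2004), and Liu & Lu (2020) obtain a gap from a vote on symmetric data. The source paper's strongly convex case already cancels a data-independent term and computes a second moment. We combine these ideas so that one calculation covers all three settings.

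**Stability and monotone couplings.** The upper bounds follow the method of Bousquet & Elisseeff (2002) and Hardt et al. (2016). The Gaussian disagreement formula, the intermediate same-sample update, and the observation that coupled iterates differ by a lattice vector are taken from the source paper. Shin & Park (2026) use a coordinate-wise monotone coupling for SGD with stochastic rounding. Using laziness to keep coupled walks from crossing is a textbook device (Levin & Peres, 2017), and it is folklore that a lazy simple random walk step is the average of two fair signs. We use the biased form of that fact.

## 3 PRELIMINARIES

Let $S=(z_1,\dots,z_n)\sim D^n$. The loss $f(w,z)$ is differentiable in $w\in\mathbb R^d$, and the loss and its gradient are jointly measurable. As in the source paper, all loss evaluations are assumed integrable. We write $1_d=(1,\dots,1)$ and $\mathcal W_R=\{w:\|w\|_2\le R\}$, and $\odot$ is the coordinate-wise product.

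**Definition 1 (Generalization error).** *Put $R_D(w)=\mathbb E_{z\sim D}f(w,z)$ and $R_S(w)=\frac1n\sum_i f(w,z_i)$. For an algorithm with output $W_T$,*
$$\mathrm{gen}=\big|\mathbb E[R_D(W_T)-R_S(W_T)]\big|.$$

**Definition 2 (SignSGD and Gaussian signSGD).** *For deterministic steps $\eta_t\ge0$, let*
$$W_{t+1}=W_t-\eta_t s_t,\qquad s_t=\operatorname{sign}\big(\nabla f(W_t,z_{I_t})+\xi_t\big).$$
*The data, $W_0$, the indices $I_t\sim\mathrm{Unif}\{1,\dots,n\}$, and the noises $\xi_t\sim\mathcal N(0,\sigma^2 \mathrm{Id})$ are independent. Signs are taken coordinate-wise, with $\operatorname{sign}(0)=0$. We speak of signSGD when $\sigma=0$ and of Gaussian signSGD when $\sigma>0$.*

**Definition 3 (Lazy projected variant).** *Let $K$ be a box whose side lengths are positive multiples of $\eta>0$. Let $W_0$ lie on the grid in $K$ of spacing $\eta$ that contains the corners. With $\sigma>0$, clipping map $\Pi_K$, and fresh masks $B_t$ uniform on $\{0,1\}^d$, let*
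$$W_{t+1}=\Pi_K(W_t-\eta B_t\odot s_t).$$

A loss is *$L$-Lipschitz in $\ell_p$* if $|f(w,z)-f(w',z)|\le L\|w-w'\|_p$ for all $w,w',z$. It is *$\beta$-smooth in $\ell_p$* if $\|\nabla f(w,z)-\nabla f(w',z)\|_p\le\beta\|w-w'\|_p$ for all $w,w',z$. The default norm is $\ell_2$.

**Assumption 1 (Coordinate curvature $\mu\ge0$).** *For all $z$, all $j$, and all $w,w'$ in the domain of the algorithm,*
$$w_j\ge w_j'\quad\Longrightarrow\quad \partial_jf(w,z)-\partial_jf(w',z)\ge\mu(w_j-w_j').$$

Applying this in both directions shows that $w_j=w_j'$ forces equal $j$th partial derivatives. Separable convex losses satisfy the assumption with $\mu=0$. For $\mu>0$, it is the curvature and equal-coordinate condition in Assumption 8 of the source paper.

**Algorithmic stability.** The following is needed only for the upper bounds. Replace $z_r$ by an independent $z'\sim D$, and let $W_t'$ be the run on the new dataset with the same initialization, indices, and noises. The lazy masks are coupled in Appendix C.3. Put
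$$\delta_t=\mathbb E\|W_t-W_t'\|_1,\qquad\text{so that }\delta_0=0.$$
Since the indices are uniform, the choice of $r$ does not matter.

**Lemma 1 (Bousquet & Elisseeff, 2002).** *If $f$ is $L_1$-Lipschitz in $\ell_1$ on a set containing both outputs, then $\mathrm{gen}\le L_1\delta_T$.*

*Proof.* Independence gives $\mathbb ER_D(W_T)=\mathbb Ef(W_T,z')$. Symmetry in the sample positions and the exchange of $z_r$ with $z'$ give $\mathbb ER_S(W_T)=\mathbb Ef(W_T,z_r)=\mathbb Ef(W_T',z')$. Subtract and apply the Lipschitz bound. ∎

## 4 GENERALIZATION ERROR OF CLEAN AND GAUSSIAN SIGNSGD

### 4.1 The Lower Bound for SignSGD

**Theorem 1 (Lower bounds for signSGD).** *Let $n,d\ge1$ and $\eta,L>0$, and let $D$ be uniform on $\{0,1\}$. Run one step of signSGD from $W_0=0$ with step size $\eta$. In each setting below there is a loss that has the listed properties for both values of $z$.*

1. ***Convex setting.*** *The loss is convex, $L$-Lipschitz, and $2L$-smooth, and $\mathrm{gen}=L\eta\sqrt d/n$.*
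2. ***Nonconvex setting.*** *The loss is nonconvex, $L$-Lipschitz, and $2L$-smooth, and $\mathrm{gen}=L\eta\sqrt d/(2n)$.*
3. ***Strongly convex setting.*** *The loss is $1$-strongly convex, $(2L+1)$-smooth, and $(L+R)$-Lipschitz on $\mathcal W_R$ for every $R>0$, and $\mathrm{gen}=L\eta\sqrt d/n$.*

The proof, in Appendix A, accounts for each factor. The update has length $\eta\sqrt d$, the sampled loss has slope of order $L$ along it, and that sample has weight $1/n$ in the empirical risk.

The discontinuity of the sign plays no role. In our convex example every gradient coordinate equals $\pm L/\sqrt d$, so signSGD coincides with SGD at step size $\eta\sqrt d/L$.

### 4.2 Upper Bounds for Gaussian SignSGD

Let $\sigma>0$, $c=\sqrt{2/\pi}$, and $\kappa=c/\sigma$, and let $\Phi$ be the standard normal distribution function. The mean noisy sign of a scalar $a$ is
$$q(a)=2\Phi(a/\sigma)-1,\qquad\text{with}\qquad q'(a)=\kappa e^{-a^2/(2\sigma^2)}.$$
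For vectors $a,b$, it follows that
$$H(a,b):=\sum_{j=1}^d|q(a_j)-q(b_j)|\le\min\{2d,\ \kappa\|a-b\|_1\}.\tag{1}$$
Define the trajectory and global data sensitivities by
$$b_t=\mathbb EH\big(\nabla f(W_t',z_r),\nabla f(W_t',z')\big),\qquad D_\sigma=\min\Big\{2d,\ \kappa\sup_{w,z,\tilde z}\|\nabla f(w,z)-\nabla f(w,\tilde z)\|_1\Big\}.$$
For the lazy variant, the supremum is over $w\in K$. By (1), $b_t\le D_\sigma$.

**Theorem 2.** *If $f$ is $L_1$-Lipschitz and $\beta_1$-smooth in $\ell_1$, then Gaussian signSGD satisfies, with $a_\sigma=\kappa\beta_1$,*
$$\mathrm{gen}\le\frac{L_1D_\sigma}{n}\sum_{t<T}\eta_t\prod_{t<k<T}(1+a_\sigma\eta_k).$$
*For $a_\sigma>0$, the sum equals $a_\sigma^{-1}\big[\prod_{t<T}(1+a_\sigma\eta_t)-1\big]$, which is at most $a_\sigma^{-1}\big[\exp(a_\sigma\sum_{t<T}\eta_t)-1\big]$.*

Coordinate structure and nested steps remove the product.

**Theorem 3.** *Let $f$ be $L_1$-Lipschitz in $\ell_1$ and satisfy Assumption 1 with $\mu=0$. Suppose that the steps are positive and that $\eta_t/\eta_{t+1}$ is an integer for $t<T-1$. Then Gaussian signSGD satisfies*
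$$\delta_{t+1}\le\delta_t+\frac{\eta_tb_t}{n}\quad(t<T),\qquad \mathrm{gen}\le\frac{L_1}{n}\sum_{t<T}\eta_tb_t\le\frac{L_1D_\sigma}{n}\sum_{t<T}\eta_t.$$

Positive curvature gives a bound that is uniform in $T$.

**Theorem 4.** *On $K$, let $f$ satisfy Assumption 1 with $\mu>0$, and let $|\partial_jf|\le G$ for all $j$. Let $L_K$ be an $\ell_1$-Lipschitz constant on $K$, for example $G$. Put $m=\mu\kappa e^{-G^2/(2\sigma^2)}$ and $\rho=1-\eta m/2$, and suppose $\rho\ge0$. Then the lazy projected variant satisfies*
$$\delta_{t+1}\le\rho\,\delta_t+\frac{\eta D_\sigma}{2n},\qquad \delta_T\le\frac{D_\sigma}{mn}(1-\rho^T),\qquad \mathrm{gen}\le\frac{L_KD_\sigma}{mn}(1-\rho^T).$$

All three theorems come from Lemma 2 in Appendix B. In general, a sign disagreement on a common sample may push the two runs apart. Under Assumption 1 and a lattice condition, it always brings them closer.

### 4.3 Separation Between Gaussian and Clean SignSGD

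Let $\mathcal C_{\rm nc}$ be the class of problems $(f,D)$ with $L$-Lipschitz, $2L$-smooth losses, and let $\mathcal C_{\rm cv}$ be its convex subclass. Let $\mathcal C_{\rm sc}$ be the class with $1$-strongly convex, $(2L+1)$-smooth losses that are $(L+R)$-Lipschitz on $\mathcal W_R$. Write $\mathcal E_\sigma(\mathcal C)$ for the supremum of $\mathrm{gen}$ over $\mathcal C$ at noise level $\sigma$, starting from $W_0=0$.

**Theorem 5.** *Take one step of size $\eta>0$. For $\mathcal C=\mathcal C_{\rm nc}$ or $\mathcal C_{\rm cv}$, put $M=L$. For $\mathcal C=\mathcal C_{\rm sc}$, put $M=L+R$ and assume $\eta\sqrt d\le R$. If $k\ge1$ and $\sigma>2kcM^2/L$, then*
$$\mathcal E_\sigma(\mathcal C)\le\frac{2cM^2\eta\sqrt d}{\sigma n}<\frac{L\eta\sqrt d}{kn}\le\mathcal E_0(\mathcal C).$$

Taking $k=4$ for $\mathcal C_{\rm nc}$ and $k=8$ for the other classes gives the three inequalities of the source paper. Taking $k=1$ gives the thresholds in Table 1. Since the linear example can be solved at every horizon, we also obtain a comparison over several steps.

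**Corollary 1.** *Let $T\ge1$ and $\tau=\sqrt d\sum_{t<T}\eta_t\in(0,1]$. If $\sigma\ge4cL$, then for $\mathcal C=\mathcal C_{\rm nc}$ or $\mathcal C_{\rm cv}$,*
$$\mathcal E_\sigma(\mathcal C)\le\frac{\sqrt e}{2}\cdot\frac{L\tau}{n}<\frac{L\tau}{n}\le\mathcal E_0(\mathcal C).$$

Both results compare worst-case gaps. They do not compare population risks.

## 5 CONCLUSION

The one-step lower bound for signSGD reduces, in all three settings, to the fact that a fair sign has covariance $1/n$ with the mean of a sample containing it. The Gaussian upper bounds follow from one recursion, which also covers the lazy variant once its step is split into two halves. We have not revisited the source paper's experiments or the further extensions in its appendices.

## AI USE DISCLOSURE

An AI system produced the arguments and text of this paper.

## A GENERALIZATION ERROR OF SIGNSGD

### A.1 Proof of Theorem 1

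Let $u=1_d/\sqrt d$, a unit vector. For $\lambda>0$ and a function $g$ with $\nabla g(0)=0$, take
$$f(w,z)=\lambda(2z-1)\langle u,w\rangle+g(w).$$
The variables $y_i=2z_i-1$ are independent fair signs. If $I$ is the sampled index, the gradient at $0$ is $\lambda y_Iu$, so $W_1=-\eta y_I1_d$. Since $R_D=g$ and $R_S=g+\frac\lambda n\sum_iy_i\langle u,\cdot\rangle$,
$$\mathbb E[R_D(W_1)-R_S(W_1)]=\frac{\lambda\eta\sqrt d}{n}\,\mathbb E\sum_{i=1}^ny_iy_I=\frac{\lambda\eta\sqrt d}{n}.\tag{2}$$
The last equality holds because, given $I$, the term $i=I$ equals $1$ and the others have mean zero.

It remains to choose $\lambda$ and $g$.

| Setting | $\lambda$ | $g(w)$ | Bound on $\lVert\nabla f\rVert_2$ | $\nabla^2f$ |
|---|---|---|---|---|
| Convex | $L$ | $0$ | $L$ | $0$ |
| Nonconvex | $L/2$ | $\frac L2\cos\langle u,w\rangle$ | $L$ | $-\frac L2\cos\langle u,w\rangle\,uu^\top$ |
| Strongly convex | $L$ | $\frac12\lVert w\rVert_2^2$ | $L+\lVert w\rVert_2$ | $\mathrm{Id}$ |

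The last two columns give all the required Lipschitz, smoothness, and curvature properties. ∎

**Remark 1 (Nonnegative losses).** The theorem does not ask for nonnegativity, but the source paper's convex and strongly convex examples have it, and ours can too. In the strongly convex case, add $L^2/2$. In the convex case, take $\lambda=L/2$ and $g(w)=\frac L2\sqrt{1+\langle u,w\rangle^2}$, which gives the gap $L\eta\sqrt d/(2n)$.

## B ONE STABILITY RECURSION

Let $\sigma>0$, and consider the update
$$W_{t+1}=\Pi\big(W_t-\gamma_t(s_t+\varepsilon_t)\big).\tag{3}$$
Here $\gamma_t\ge0$, the map $\Pi$ is non-expansive in $\ell_1$, and $\varepsilon_t$ is a fresh random vector shared by the two runs. Gaussian signSGD is the case in which $\Pi$ is the identity, $\gamma_t=\eta_t$, and $\varepsilon_t=0$. Put
$$e_t=\mathbb EH\big(\nabla f(W_t,z_{I_t}),\nabla f(W_t',z_{I_t})\big).$$

**Lemma 2.** *The update (3) satisfies*
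$$\delta_{t+1}\le\delta_t+\gamma_te_t+\gamma_tb_t/n.\tag{4}$$
*If Assumption 1 holds and $W_t-W_t'\in2\gamma_t\mathbb Z^d$ almost surely, then*
$$\delta_{t+1}\le\delta_t-\gamma_te_t+\gamma_tb_t/n.\tag{5}$$

### B.1 Proof of Lemma 2

Let $h=W_t-W_t'$, and let $s,s'$ be the sign vectors of the two runs at time $t$. Put $\tilde s=\operatorname{sign}(\nabla f(W_t',z_{I_t})+\xi_t)$. The shared $\varepsilon_t$ cancels, so
$$\|W_{t+1}-W_{t+1}'\|_1\le\|h-\gamma_t(s-\tilde s)\|_1+\gamma_t\|\tilde s-s'\|_1.$$

For scalars $a\ge b$ and $\xi\sim\mathcal N(0,\sigma^2)$, the difference $\operatorname{sign}(a+\xi)-\operatorname{sign}(b+\xi)$ is nonnegative. Its mean absolute value is therefore $q(a)-q(b)$. Integrating over $\xi_t$ first gives
$$\mathbb E\|s-\tilde s\|_1=e_t,\qquad \mathbb E\|\tilde s-s'\|_1=b_t/n.$$
The factor $1/n$ appears because $\tilde s=s'$ unless the fresh index $I_t$ equals $r$. The triangle inequality now gives (4).

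For (5), fix a coordinate $j$ and use Assumption 1. If $h_j=0$, then $s_j=\tilde s_j$. If $h_j>0$, then $0\le\gamma_t(s_j-\tilde s_j)\le2\gamma_t\le h_j$. The case $h_j<0$ is symmetric. Hence
$$\|h-\gamma_t(s-\tilde s)\|_1=\|h\|_1-\gamma_t\|s-\tilde s\|_1,$$
and taking expectations gives (5). ∎

## C GENERALIZATION ERROR OF GAUSSIAN SIGNSGD

### C.1 Proof of Theorem 2

Smoothness and (1) give $e_t\le a_\sigma\delta_t$, so (4) yields
$$\delta_{t+1}\le(1+a_\sigma\eta_t)\delta_t+\eta_tD_\sigma/n.$$
Iterate from $\delta_0=0$ and apply Lemma 1. With $P_t=\prod_{t\le k<T}(1+a_\sigma\eta_k)$, the closed form follows by summing $a_\sigma\eta_tP_{t+1}=P_t-P_{t+1}$. The exponential form follows from $1+x\le e^x$. ∎

### C.2 Proof of Theorem 3

Almost surely all noisy signs are $\pm1$, so step $k$ changes the difference of the runs by an element of $2\eta_k\mathbb Z^d$. For $k<t<T$, the step $\eta_k$ is an integer multiple of $\eta_t$. Thus $W_t-W_t'\in2\eta_t\mathbb Z^d$, and (5) applies. Drop the term $-\eta_te_t\le0$, sum over $t$, and apply Lemma 1. ∎

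### C.3 Proof of Theorem 4

Draw a fresh $\varepsilon_t$ uniformly from $\{\pm1\}^d$ and set $B_t=(1_d+\varepsilon_t\odot s_t)/2$. Almost surely $s_t\in\{\pm1\}^d$. Given the data, the past, $I_t$, and $\xi_t$, the vector $B_t$ is therefore uniform on $\{0,1\}^d$. So it is a valid mask, and
$$B_t\odot s_t=\tfrac12(s_t+\varepsilon_t).\tag{6}$$
The lazy variant is thus (3) with $\Pi=\Pi_K$ and $\gamma_t=\eta/2$. We couple the runs by sharing $\varepsilon_t$.

Both runs stay on the grid, so their difference lies in $\eta\mathbb Z^d=2\gamma_t\mathbb Z^d$ and (5) applies. On $[-G,G]$ we have $q'\ge\kappa e^{-G^2/(2\sigma^2)}$, so Assumption 1 gives $e_t\ge m\delta_t$. Hence
$$\delta_{t+1}\le\rho\,\delta_t+\frac{\eta D_\sigma}{2n}.$$
Sum the geometric series and apply Lemma 1. ∎

**Remark 2 (The coupling).** The source paper states its bounds on $\delta_t$ for the inverse-CDF coupling, which has the same joint law as ours. In one coordinate, $U=\frac{1-\varepsilon}{4}+\frac12\Phi(-\xi/\sigma)$ is uniform on $(0,1)$ and common to both runs. As $U$ increases, the move $-\eta(s+\varepsilon)/2$ passes from $-\eta$ to $0$ on $(0,\frac12)$, and from $0$ to $\eta$ on $(\frac12,1)$. Being nondecreasing in $U$, the move is almost surely its own quantile function evaluated at $U$.

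## D PROOF OF THEOREM 5

The convex example of Theorem 1 lies in $\mathcal C_{\rm cv}\subset\mathcal C_{\rm nc}$, and the strongly convex example lies in $\mathcal C_{\rm sc}$. Hence $\mathcal E_0(\mathcal C)\ge L\eta\sqrt d/n$ for each class.

For any problem in $\mathcal C$, the gradients at $0$ have $\ell_2$ norm at most $M$, and so $\ell_1$ norm at most $M\sqrt d$. By (1), $b_0\le2\kappa M\sqrt d$. Since $\delta_0=e_0=0$, (4) gives $\delta_1\le2\kappa M\eta\sqrt d/n$.

Both outputs lie in $\mathcal W_{\eta\sqrt d}$. There the loss is $M$-Lipschitz in $\ell_2$, and hence in $\ell_1$. Lemma 1 gives the upper bound on $\mathcal E_\sigma(\mathcal C)$. The strict inequality is a rearrangement of the hypothesis on $\sigma$. ∎

### D.1 Proof of Corollary 1

In the convex example the gradient does not depend on $w$, so signSGD outputs $W_T=-\sum_{t<T}\eta_ty_{I_t}1_d$. The function $R_D-R_S$ is linear, and applying (2) to each summand gives $\mathrm{gen}=L\tau/n$.

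For the upper bound, Theorem 2 applies with $L_1=L$, $\beta_1=2L\sqrt d$, and $D_\sigma\le2\kappa L\sqrt d$. Each product in that theorem is at most $e^{2\kappa L\tau}$, so
$$\mathrm{gen}\le2\kappa L\,e^{2\kappa L\tau}\,\frac{L\tau}{n}.$$
The claim follows from $2\kappa L\le\frac12$, $\tau\le1$, and $\sqrt e<2$. ∎
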